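# On the Attainable Limits and Residual Sums of the EM-ML Algorithm for PET Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

For consistent data, Gregor, Olesen, and Thomason bounded the sum of the Kullback residuals of the EM-ML algorithm by the discrimination $\mathcal D$ between its limit and its starting image. We determine how far this bound can be improved when the system matrix and the fineness of the pixel grid are unrestricted. Fix a positive starting image $u$ and a solution set $X$ that contains a positive image but not $u$. We prove that some positive system matrix, on some subdivision of the grid, has solution set $X$, EM-ML limit $z\in X$, and residual sum $s$ if and only if

$$0<s<\min_{y\in X}\,[\mathcal D(y,u)-\mathcal D(y,z)].$$

Thus the sum has no positive lower bound in terms of $u$, $X$, and $z$ alone. The possible limits are exactly the solutions that are closer than $u$ to every solution. The matrices are built for this purpose and do not model a scanner geometry.

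**Keywords:** positron emission tomography, expectation-maximization, Kullback discrimination, maximum entropy

## I. EM-ML Iteration and Its Outcome

In PET reconstruction [2, 3], an image $\lambda$ of emission rates produces expected counts $\lambda_d^*=\sum_b\lambda_bp_{bd}$, where $p_{bd}$ is the probability that tube $d$ records an emission from pixel $b$. We normalize so that $\sum_dp_{bd}=1$ and so that the recorded counts $n^*$ and the starting image each sum to 1. The EM-ML iteration is

$$\lambda_b^{k+1}=\lambda_b^k\sum_dp_{bd}\,r_d^k,\qquad r_d^k=\frac{n_d^*}{\lambda_d^{*k}}. \tag{1}$$

We call $r_d^k$ the *ratio* of tube $d$, and the sum in (1) the *multiplier* of pixel $b$. Tube $d$ contributes total activity $n_d^*$ to $\lambda^{k+1}$, so every iterate sums to 1. The Kullback discrimination of nonnegative vectors is

$$\mathcal D(x,y)=\sum_b\Big(x_b\log\frac{x_b}{y_b}-x_b+y_b\Big). \tag{2}$$

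We assume throughout that the data are consistent, meaning that $\lambda^*=n^*$ has a nonnegative solution. In this setting, Gregor, Olesen, and Thomason [1, Proposition 3 and Corollary 2] showed that the limit $\widehat\lambda$ satisfies

$$S:=\sum_{k=0}^\infty\mathcal D(n^*,\lambda^{*k})\le\mathcal D(\widehat\lambda,\lambda^0), \tag{3}$$

and they derived their $o(k^{-1})$ rates from this inequality. We ask whether its right side can be lowered, whether there is a matching lower bound, and which limits can occur.

Let $\mathcal P_B$ be the probability simplex on $B$ cells. Fix a positive $u\in\mathcal P_B$, such as the uniform image. Fix also a set $X$ that is the intersection of $\mathcal P_B$ with an affine subspace, contains a positive image, and does not contain $u$.

Subdivide every cell into $m$ pixels, and let $y^{[m]}$ be the image with value $y_b/m$ on each pixel of cell $b$. An *$(X,m)$-system* is a matrix on these $mB$ pixels, with finitely many tubes and positive data $n^*$, whose nonnegative solutions are exactly the images $y^{[m]}$ with $y\in X$. The system is *positive* if every $p_{bd}>0$. Started at $u^{[m]}$, the iteration converges to some $z^{[m]}$ with $z\in X$. We call $(z,S)$ the *outcome* of the system. Put

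$$\Gamma(z)=\min_{y\in X}\,[\mathcal D(y,u)-\mathcal D(y,z)]=\min_{y\in X}\sum_by_b\log\frac{z_b}{u_b}, \tag{4}$$

which is $-\infty$ unless $z$ is positive. Our main result, Proposition 8, is that the outcomes of positive systems, taken over all $m$, are exactly the pairs $(z,s)$ with

$$z\in X,\qquad 0<s<\Gamma(z). \tag{5}$$

The necessity of (5) comes from a known inequality, which underlies the convergence proofs in [1, 3, 4]; see also [5]. Zhao [6] used it to bound the $k$th residual by $\mathcal D(y,\lambda^0)/(k+1)$ for every solution $y$. Recent work gives upper bounds for constrained and regularized variants [7, 8]. The contribution here is the converse.

That converse separates EM-ML from its nearest relatives. For the Landweber iteration with a matrix of norm at most 1, a singular value expansion shows that the sum of squared residuals always lies between one half of the squared distance from start to limit and all of it. For SMART [9], entropic mirror descent [11], and the continuous-time version of (1), the vector $\log(\lambda/\lambda^0)$ stays in the span of the tube responses. A solution reached by these methods is therefore the minimum discrimination solution $z^\circ=\arg\min_{y\in X}\mathcal D(y,u)$, whichever matrix describes $X$. Byrne [10] has pointed out that no corresponding description of the EM-ML limit is known. We determine the range of that limit over all matrices, though we give no formula for an individual matrix. The function $\Gamma$ itself is the guaranteed payoff in a code-length game of the kind studied by Topsøe [13].

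Section II gives the necessary conditions. Section III constructs a convex penalty whose gradient flow has nearly the desired outcome. Section IV, the main step, makes EM-ML follow this flow on a linear system whose solution set is exactly $X$. Section V removes the remaining error by a fixed point argument.

We write $|x|=\sum_bx_b$ for $x\ge0$. A vector $f$ also denotes the linear form $f(x)=\sum_bf_bx_b$. Functions of vectors, and sums of vectors and scalars, are taken componentwise.

## II. Necessary Conditions

**Proposition 1** *The iterates of an $(X,m)$-system converge to $z^{[m]}$ for some positive $z\in X$. For all $y\in X$ and $K\ge0$,*

$$\mathcal D(y,z)+\sum_{k\ge K}\mathcal D(n^*,\lambda^{*k})\le\mathcal D(y^{[m]},\lambda^K). \tag{6}$$

*Hence $0<S\le\Gamma(z)$, and $S<\Gamma(z)$ if the system is positive.*

*Proof:* We apply the argument of [1, Proposition 3] to an arbitrary solution. By Jensen's inequality,

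$$\mathcal D(y^{[m]},\lambda^k)-\mathcal D(y^{[m]},\lambda^{k+1})=\sum_by^{[m]}_b\log\sum_dp_{bd}r_d^k\ \ge\ \sum_dn_d^*\log r_d^k=\mathcal D(n^*,\lambda^{*k}).$$

The residuals are therefore summable, so every cluster point is a solution $z^{[m]}$. A positive choice of $y$ shows that $z$ is positive. The choice $y=z$ shows that the whole sequence converges. Summation gives (6).

Since $u\notin X$, the first residual is positive and the ratios $r^0_d$ are not all equal. For a positive system, Jensen's inequality is then strict at $k=0$. □

**Corollary 1** *Among $(X,m)$-systems with a given number of tubes, the outcome depends continuously on the matrix.*

*Proof:* Given a system with limit $z^{[m]}$ and a number $\eta>0$, choose $K$ with $\mathcal D(z^{[m]},\lambda^K)<\eta$. The data and the first $K$ iterates are continuous in the matrix, so this inequality persists for nearby systems. By (6), their limits $\tilde z$ satisfy $\mathcal D(z,\tilde z)<\eta$, and their residuals from step $K$ on sum to less than $\eta$. □

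The next proposition shows that the whole range (5) cannot be attained on one fixed grid.

**Proposition 2** *For fixed $u$, $X$, and $m$, the sum $S$ is bounded away from 0 over all $(X,m)$-systems.*

*Proof:* Fix a positive $y\in X$. We have $\mathcal D(y^{[m]},\lambda^k)\le\mathcal D(y,u)$, and each term of (2) is nonnegative. Hence $y^{[m]}\le W\lambda^k$ for a constant $W\ge1$ that depends only on $y$, $u$, and $m$. It follows that $r_d^k\le W$.

Use $\log t\le t-1$, and then $r\log r-r+1\ge(r-1)^2/(2W)$ for $r\le W$. This gives

$$0<\mathcal D(z^\circ,u)\le\mathcal D(z,u)=\sum_{k,b}z_b^{[m]}\log\sum_dp_{bd}r_d^k\le\sum_{k,d}\lambda_d^{*k}(r_d^k-1)^2\le2WS.\qquad\square$$

## III. A Steering Flow

Fix a pair $(z_0,s_0)$ that satisfies (5). Let $U$ be a closed ball about it in $\operatorname{aff}X\times\mathbb R$, so small that all its points satisfy (5). The construction is carried out for all $(z,s)\in U$ at once. Put

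$$f=\log(z/u)-s.$$

Then $f(y)>0$ on $X$, and $f(u)<0$.

By linear programming duality there is a vector $e$, vanishing as a form on $X$, such that $\theta=f+e$ has positive entries at the center of $U$. Shrink $U$ so that this holds throughout $U$ with the same $e$. Since $u\notin X$, we can also fix a vector $h$ with

$$h(y)=0\ \text{ on }X,\qquad h(u)=-\mu<0,\qquad\|h\|_\infty\le1.$$

We first build a nearly linear one-sided penalty from three Kullback terms. Given $R>0$ and $0<\kappa<1$, define for $|t|\le R$ and $\sigma\in\mathbb R^3_+$

$$\begin{aligned}
Q_1&=(R+\kappa-t+\sigma_2+\kappa\sigma_3)/\kappa, & \nu_1&=2(R+\kappa)/\kappa,\\
Q_2&=(R+\sigma_1+\sigma_2)/\kappa, & \nu_2&=2R/\kappa,\\
Q_3&=\kappa(1+\sigma_3), & \nu_3&=2\kappa.
\end{aligned} \tag{7}$$

Let $\varphi(t)=\min_{\sigma\ge0}\mathcal D(\nu,Q)$.

**Proposition 3** *There is a nondecreasing Lipschitz function $\xi:\mathbb R\to[0,1)$, zero for $t\le0$ and positive for $t>0$, such that $\varphi(t)=\int_0^t\xi$. At the minimum,*

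$$(\nu_1/Q_1,\ \nu_2/Q_2,\ \nu_3/Q_3)=(1+\kappa\xi(t),\ 1-\kappa\xi(t),\ 1-\xi(t)). \tag{8}$$

*For fixed $R$ and $\delta>0$, every sufficiently small $\kappa$ gives*

$$0\le t\,\xi(t)-\varphi(t)\le\delta\,\xi(t)\qquad(|t|\le R). \tag{9}$$

*Proof:* For $-R\le t\le0$, the choice $\sigma=(-t,R+t,1)$ gives $Q=\nu$. For $t>0$, define $\xi\in(0,1)$ by

$$t=\frac{2R}{1-\kappa\xi}+\frac{2\kappa}{1-\xi}-\frac{2(R+\kappa)}{1+\kappa\xi}. \tag{10}$$

The right side increases from 0 to $\infty$ with derivative at least $2\kappa$. Thus $\xi$ is well defined, increasing, and Lipschitz. Take

$$\sigma_1=0,\qquad\sigma_2=\frac{2R}{1-\kappa\xi}-R,\qquad\sigma_3=\frac2{1-\xi}-1.$$

The last two ratios in (8) are immediate. The first follows from (10) and the identity $\kappa Q_2+Q_3-\kappa Q_1=t+\sigma_1$. The gradient of the convex function $\mathcal D(\nu,Q)$ with respect to $\sigma$ is then $(\xi,0,0)$, so this $\sigma$ is a minimizer. The partial derivative with respect to $t$ is $\xi$, so $\varphi'=\xi$.

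The left inequality in (9) holds because $\xi$ is nondecreasing. The right one is clear for $t\le\delta$. For $\delta<t\le R$,

$$t\xi(t)-\varphi(t)=\int_0^t[\xi(t)-\xi(t')]\,dt'\le\xi(t)\Big[\frac\delta2+R\,(1-\xi(\delta/2))\Big].$$

By (10), $\xi(\delta/2)\to1$ as $\kappa\to0$, which completes the proof. □

The flow will stay in the family of images

$$x=u\exp(\alpha f+\beta h-\Lambda),\qquad\Lambda(\alpha,\beta)=\log\sum_bu_be^{\alpha f_b+\beta h_b}.$$

Here $\nabla\Lambda=(f(x),h(x))$. The parameter $(0,0)$ gives $x=u$ and $\Lambda=0$, while $(1,0)$ gives $x=z$ and $\Lambda=-s$. Expanding (2), we find

$$\mathcal D(z,x)=(\Lambda+s)+(1-\alpha)f(z), \tag{11}$$

$$\mathcal D(x,z)=(\alpha-1)f(x)+\beta h(x)-(\Lambda+s). \tag{12}$$

Given numbers $c_1<\dots<c_N$ and positive weights $w_i$, put

$$f_i=f+c_ih,\qquad t_i=-f_i(x),\qquad G(x)=\sum_iw_i\varphi(t_i),\qquad\Psi(x)=\sum_iw_i\xi(t_i)f_i.$$

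We always take $R$ larger than $\|\theta\|_\infty$ and every $\|f_i\|_\infty$ on $U$. The function $G$ penalizes violations of the inequalities $f_i(x)\ge0$, all of which hold on $X$, and the vector $\Psi$ equals $-\nabla G$. Let $x(\tau)$ be the flow

$$\dot\alpha=\sum_iw_i\xi(t_i),\qquad\dot\beta=\sum_iw_ic_i\xi(t_i),\qquad\alpha(0)=\beta(0)=0. \tag{13}$$

Steering a gradient flow by nested convex sets is a familiar idea in the theory of self-contracted curves [14, 15]. Here we must also control $\int G\,d\tau$. The first inequality will account for almost all of this integral. The others will turn the image toward $z$ at almost no cost.

**Proposition 4** *For every small $\delta>0$ there are $N,R,\kappa,w_1,\dots,w_N,T$, independent of $(z,s)$, and continuous functions $c_1,\dots,c_N$ on $U$, such that*

$$\mathcal D(z,x(T))=O(\delta),\qquad\int_0^TG(x(\tau))\,d\tau=s+O(\delta).$$

*The implied constants depend only on $u$, $h$, and $U$.*

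*Proof:* Along any flow (13), $\alpha$ is nondecreasing and $-\dot\Lambda=\sum_iw_i\xi(t_i)t_i\ge0$. By (11), $\mathcal D(z,x)$ is nonincreasing and

$$0\le\alpha\le1+(\Lambda+s)/f(z)\le1+s/f(z)=O(1). \tag{14}$$

Also, $G$ is nonincreasing, because $-\dot G$ is the variance of the entries of $\Psi$ under $x$.

*Choice of $c_1$.* Let $c_0=-f(u)/h(u)<0$. For $c\ge c_0$, the form $f+ch$ is nonpositive at $u$ and positive at $z$. Hence $\alpha\mapsto\Lambda(\alpha,c\alpha)$ has a positive second derivative and a unique critical point $\alpha_c\ge0$. Let $x_c$ be the image there and $J(c)$ the minimum value. These depend smoothly on $(c,z,s)$.

We have $J(c_0)=0$. We also have $J(0)<-s$, since $\Lambda(\cdot,0)$ has value $-s$ and nonzero slope $f(z)$ at 1. Thus $J(c)=-s$ for some $c\in(c_0,0)$. At any such $c$, the form $f+ch$ vanishes at $x_c$. So $x_c\ne z$, and (12) gives

$$0<\mathcal D(x_c,z)=-f(x_c)=c\,h(x_c).$$

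It follows that $h(x_c)<0$ and $J'(c)=\alpha_ch(x_c)<0$. The root is therefore unique in $(c_0,0)$ and continuous in $(z,s)$. Call it $c_1$. By compactness, $h(x_{c_1})\le-2\chi$ on $U$ for some $\chi>0$.

*The other parameters.* Let $c_1,\dots,c_N=1/\delta$ be equally spaced, with $N$ so large that the spacing is at most $\delta$ throughout $U$. Then $|t_{i+1}-t_i|\le\delta$. Fix $R$, choose $\kappa$ to satisfy (9), and put $w_i=w^{i-1}$ with $0<w<1$.

In the limiting case $w=0$, only the first penalty acts. Then $\beta=c_1\alpha$, and $\alpha$ increases to $\alpha_{c_1}$, uniformly on $U$ by Dini's theorem. Hence there is a time $T_1$ at which, for all $(z,s)\in U$,

$$G(x)<\varphi(\delta),\qquad|\Lambda+s|<\delta,\qquad h(x)<-\chi.$$

By continuous dependence, these inequalities also hold at $T_1$ for small $w>0$. Fix such a $w$ with $NRw\le\delta\xi(\delta)$. Since $\varphi(t_1)\le G$ and $G$ is nonincreasing, $t_1<\delta$ at all times $\tau\ge T_1$.

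*The cost after $T_1$.* We claim that

$$\sum_iw_i\xi(t_i)(t_i-3\delta)\le0\qquad(\tau\ge T_1).$$

This is clear if every $t_i\le\delta$. Otherwise let $j\ge2$ be the first index with $t_j>\delta$, so that $t_j\le2\delta$. The terms before $j$ are nonpositive, term $j$ is at most $-w_j\delta\xi(\delta)$, and the later terms total at most $NRw\,w_j$. This proves the claim.

The claim says that $-\dot\Lambda\le3\delta\dot\alpha$. With (14), it gives

$$\Lambda+s=O(\delta),\qquad\alpha\le1+O(\delta)\qquad(\tau\ge T_1). \tag{15}$$

*Arrival near $z$.* At time $T_1$ we have $t_N\ge\chi/\delta-\|f\|_\infty>\delta$. While $t_N\ge\delta$, we have $\dot\alpha\ge w_N\xi(\delta)$. By (14), $t_N$ reaches $\delta$ before some time $T$ that is independent of $(z,s)$.

At that moment $t_N>t_1$, so $h(x)<0$. The equation $f(x)+h(x)/\delta=-\delta$ then gives $f(x)\ge-\delta$ and $h(x)=O(\delta)$. Moreover, $\beta\ge c_1\alpha$ by (13). Together with (15), these facts bound each of the three terms in (12) above by $O(\delta)$.

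Pinsker's inequality gives $\|x-z\|_1^2=O(\delta)$. The entries of $z$ are bounded below on $U$, so $\mathcal D(z,x)=O(\delta)$. By monotonicity this remains true at time $T$.

Finally, (9) gives $0\le-\dot\Lambda-G\le\delta\dot\alpha$. Integrating over $[0,T]$ and using (14) and (15) proves the second estimate. □

Multiplying all the weights by a constant, and dividing $T$ by it, leaves both conclusions unchanged. We may therefore take the weights as small as we wish.

## IV. Simulation of the Flow

Fix $\delta$ and the parameters of Proposition 4. In this section $m$ is large. Implied constants may depend on those parameters, but not on $m$, $k$, or $(z,s)\in U$.

We first express (7) through nonnegative linear forms in images. For each $i\le N$, introduce slack vectors $v_{i1},v_{i2},v_{i3}\in\mathbb R_+^B$ and put

$$\begin{aligned}
Q_{i1}&=(w_i/\kappa)\,[(R+\kappa)|x|+f_i(x)+(R-\theta)(v_{i2})+\kappa|v_{i3}|],\\
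Q_{i2}&=(w_i/\kappa)\,[R|x|+\theta(v_{i1})+(R-\theta)(v_{i2})],\\
Q_{i3}&=w_i\kappa\,[|x|+|v_{i3}|].
\end{aligned}$$

Write these $3N$ forms as $Q(x,v)=Ax+Cv$, and index the entries of $v$ by $a=(i,j,b)$. The matrix $A$ is positive, and $C$ is nonnegative with positive column sums. Put $\zeta=\mu/50$, and scale the weights so that these column sums are at most $\zeta/2$.

From now on, $\nu$ denotes the vector with entries $w_i\nu_j$. Define

$$F(x,v)=\mathcal D(\nu,Q(x,v)),\qquad r(x,v)=\nu/Q(x,v).$$

Since $\theta=f_i$ as forms on $X$,

$$Q(y,(y,\dots,y))=\nu\qquad(y\in X). \tag{16}$$

For $x\in\mathcal P_B$, Proposition 3 gives a minimizer $\bar v$ of $F(x,\cdot)$, bounded uniformly in $x$. Writing $\bar r(x)=r(x,\bar v)$, we obtain from (8)

$$F(x,\bar v)=G(x),\qquad A^{\mathsf T}(\bar r(x)-1)=\Psi(x). \tag{17}$$

Now put

$$M=\lfloor m^{2/3}\rfloor,\qquad\epsilon=M/m,\qquad L=\lceil\log^3m\rceil,\qquad K=\lceil T/\epsilon\rceil.$$

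Thus $1/M\sim\epsilon^2$ and $1/m\sim\epsilon^3$.

View the subdivided grid as $m$ layers, each with one pixel from every cell. The *profile* of a layer is $m$ times its vector of activities. Every profile equals $u$ at the start and equals $y$ at $y^{[m]}$. Divide the layers into groups as follows.

- There are $3N$ *slack* groups of $M$ layers each, with profiles $v_{ij}$.
- There is one *reference* group of $M$ layers, with profile $\rho$.
- For each $a=(i,j,b)$ and $1\le l\le L$, there is one *guard* layer, with profile $g_{al}$. Let $\gamma_{al}$ be the sum of the entries of $g_{al}$ other than entry $b$.
- The remaining $m(1-O(\epsilon))$ layers form the *main* group, with profile $\tilde x$.

Let $\Phi$ be a finite set of vectors on the subdivided grid that spans the orthogonal complement of $\{y^{[m]}:y\in X\}$. Choose it closed under permutations of the layers, with all entries in $[-\frac12,\frac12]$.

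The following table defines the tubes. A coefficient $c$ on a profile entry of a group of $n$ layers means detection probability $cm/n$ for each corresponding pixel.

| Tube | Expected count | Recorded count |
|---|---|---|
| penalty, one per form $Q_d$ | $\epsilon\,Q_d(\tilde x,v)$ | $\epsilon\,\nu_d$ |
| floor, one per $(a,l)$ | $\epsilon m^{-l}(v_a+\gamma_{al})$ | $\epsilon m^{-l}$ |
| drain, one per $(a,l)$ | $m^{-1}[\frac12\lvert g_{al}\rvert+\mu^{-1}(1-h)(\rho)]$ | $m^{-1}[\frac12+\mu^{-1}]$ |
| holding, one tube | $\epsilon\lvert\rho\rvert/2$ | $\epsilon/2$ |
| weak, one per $\phi\in\Phi$ | $\epsilon^2(1+\phi)(\lambda)/\#\Phi$ | $\epsilon^2/\#\Phi$ |

A last tube, numbered 0, receives the remaining probability of every pixel and the remaining recorded count. The tubes in the table use probability $O(\epsilon)$ from a main pixel and $\sum_dC_{da}+o(1)$ from a slack pixel. They use $\frac12+o(1)$ from a reference or guard pixel. The matrix is therefore valid for large $m$.

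This is an $(X,m)$-system. Indeed, each $y^{[m]}$ with $y\in X$ is a solution, by (16) and the table. Conversely, a solution has total activity 1, and the weak tubes force it into the span of these images. Being nonnegative, it is one of them.

The matrix is continuous in $(z,s)$, and its size does not depend on $(z,s)$. By symmetry, the layers within a group keep a common profile during the iteration.

The floor tubes serve the following purpose. A violated inequality drives some slack pixels down geometrically. Unchecked, they would become too small to recover in time, and $v$ would stop following $\bar v$. A tube that saw only such a pixel would hold it up, but would also fix its value and so shrink the solution set. Each floor tube therefore also sees a guard, which makes its count constant on $X$, and a drain tube darkens that guard. When a guard brightens and disables its floor, the next floor takes over. The times at which the floors fail grow geometrically, so $L$ floors suffice.

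**Proposition 5** *The following hold for large $m$ and $0\le k\le K$.*

*(a) The activity outside the main group is $O(\epsilon)$, the ratio $r_0$ is $1+O(\epsilon)$, and every multiplier is at least $1/3$.*

*(b) We have $|\rho|=1+O(\epsilon)$, $\rho=u+O(L\epsilon)$, and $|g_{al}|\le1$.*

*(c) Every slack entry satisfies $v_a\ge\frac12m^{-L}$.*

*Proof:* (a) Let $Z^k$ be the activity outside the main group. The tubes in the table have total recorded count $O(\epsilon)$ and total expected count at most $Z^k+O(\epsilon)$. Hence $r_0^k=1+O(\epsilon+Z^k)$ as long as $Z^k\le\frac12$.

Every pixel outside the main group has $p_{b0}\le1-c$ for a constant $c>0$. Therefore

$$Z^{k+1}\le(1-c)\,r_0^kZ^k+O(\epsilon).$$

Since $Z^0=O(\epsilon)$, induction gives $Z^k=O(\epsilon)$ and $r_0^k=1+O(\epsilon)$. Every multiplier is at least $p_{b0}r_0^k\ge1/3$.

It follows that $v$ and $\rho$ are bounded and that $|\tilde x|=1+O(\epsilon)$. Since $A$ is positive, the forms $Q_d$ are bounded above and away from 0. The weak tubes have ratios in $[\frac23,2]$, so together they contribute $O(\epsilon^2)$ to each multiplier.

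(b) Suppose inductively that all drain ratios are at most 1 before step $k$. During those steps, every reference pixel has multiplier

$$\frac1{2|\rho|}+\frac{r_0}2+O(L\epsilon^2).$$

Thus one step replaces $|\rho|$ by $\frac12+\frac12|\rho|+O(\epsilon)$. It changes the quotient of any two entries of $\rho$ by a factor $1+O(L\epsilon^2)$. Since $k=O(1/\epsilon)$, both estimates for $\rho$ hold at step $k$. Each drain ratio at step $k$ is then at most

$$\frac{1+\mu/2}{1+\mu}+O(L\epsilon)\le1-\frac\mu5,$$

where we used $\mu\le1$. This closes the induction.

Apart from the term due to its floor tube, the multiplier of a guard pixel is consequently at most

$$\tfrac12(1-\mu/5)+\tfrac12+O(\epsilon)\le e^{-4\zeta}-2\epsilon. \tag{18}$$

The floor tube adds at most $Mm^{-l}\le\epsilon$ to $|g_{al}|$ in one step. So $|g_{al}|\le1$ by induction.

(c) Fix $a=(i,j,b)$ and write $\gamma_l=\gamma_{al}$. Floor tube $(a,l)$ has ratio $1/(v_a+\gamma_l)$. It detects the slack pixels with probability $m^{-l}$ and the guard pixels counted in $\gamma_l$ with probability $Mm^{-l}$. Its contribution alone shows that

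$$v_a^k+\gamma_l^k\ge m^{-l} \tag{19}$$

for $k\ge1$. At $k=0$ the left side equals 1.

By (18) and (19), one step multiplies $\gamma_l$ by at most $1+M\le m$. If $v_a\ge\frac12m^{1-l}$, the floor term in the guard multipliers is at most $2\epsilon$. In that case the step multiplies $\gamma_l$ by at most $e^{-4\zeta}$.

Let $k_l$ be the first step at which $v_a<\frac12m^{-l}$, and suppose that $k_L\le K$. Then $1\le k_1\le\dots\le k_L$. For $2\le l\le L$, (19) and the two growth bounds give

$$\tfrac12m^{-l}<\gamma_l^{k_l}\le e^{-4\zeta k_{l-1}}\,m^{k_l-k_{l-1}}. \tag{20}$$

On the other hand, the multiplier of $v_a$ is at least $1-\zeta/2-O(\epsilon)\ge e^{-\zeta}$. Hence $u_be^{-\zeta k_{l-1}}<\frac12m^{1-l}$. Since $3(l-1)\ge l+1$, cubing gives, for large $m$,

$$e^{-3\zeta k_{l-1}}\le(2u_b)^{-3}m^{-l-1}\le\tfrac12m^{-l}.$$

Combining this with (20) yields $k_l\ge(1+\zeta/\log m)\,k_{l-1}$. Thus

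$$k_L\ge(1+\zeta/\log m)^{L-1}>m>K$$

for large $m$, a contradiction. □

With the main image frozen, the slack pixels perform approximately an EM-ML iteration with a fixed background. Their approximate multipliers are

$$H_a(x,v)=1+\sum_dC_{da}\,(r_d(x,v)-1)\ge\tfrac12.$$

The next proposition adapts the standard Jensen argument [1, 4, 6] to this iteration.

**Proposition 6** *Let $x\in\mathcal P_B$, let $v\ge0$, and let $\bar v$ minimize $F(x,\cdot)$. Then*

$$\sum_a\bar v_a\log H_a(x,v)-\sum_av_a\,(H_a(x,v)-1)\ \ge\ F(x,v)-G(x).$$

*Proof:* Write $Q,r,H$ for the values at $v$, and $\bar Q,\bar r$ for the values at $\bar v$. If $\bar v_a>0$, optimality gives $H_a(x,\bar v)=1$. The numbers $C_{da}\bar r_d$, together with $1-\sum_dC_{da}$, then form a probability vector. Jensen's inequality gives

$$\log H_a\ge\sum_dC_{da}\bar r_d\log(r_d/\bar r_d).$$

Multiply by $\bar v_a$, sum over $a$, and use $\log t\le t-1$ to obtain

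$$\sum_a\bar v_a\log H_a\ge\sum_d\big(\nu_d-(Ax)_d\bar r_d\big)\log\frac{r_d}{\bar r_d}\ge\sum_d\nu_d\log\frac{r_d}{\bar r_d}-\sum_d(Ax)_d(r_d-\bar r_d).$$

Next, $\sum_av_a(H_a-1)=\sum_d(\nu_d-Q_d)-\sum_d(Ax)_d(r_d-1)$. This expression vanishes at $\bar v$, so

$$\sum_av_a(H_a-1)=\sum_d(\bar Q_d-Q_d)-\sum_d(Ax)_d(r_d-\bar r_d).$$

The difference of the last two displays is at least $\sum_d[\nu_d\log(r_d/\bar r_d)+Q_d-\bar Q_d]$, which equals $F(x,v)-G(x)$. □

**Proposition 7** *As $m\to\infty$, uniformly on $U$,*

$$\mathcal D(z^{[m]},\lambda^K)\to\mathcal D(z,x(T)),\qquad\sum_{k<K}\mathcal D(n^*,\lambda^{*k})\to\int_0^TG(x(\tau))\,d\tau.$$

*Proof:* Put $x^k=\tilde x^k/|\tilde x^k|$. By Proposition 5(a), the vector of main multipliers is

$$r_0^k+\epsilon A^{\mathsf T}\big(r(x^k,v^k)-1\big)+O(\epsilon^2). \tag{21}$$

In particular, $x^{k+1}-x^k=O(\epsilon)$.

*The slack profiles stay nearly optimal.* Divide the steps $0\le k<K$ into $O(\epsilon^{-1/2})$ consecutive blocks of length at most $\epsilon^{-1/2}$. Let $x$ be the value of $x^k$ at the start of a block, and let $\bar v$ be the corresponding minimizer. Within the block,

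$$v_a^{k+1}=v_a^k\big[H_a(x,v^k)+O(\sqrt\epsilon)+\pi_a^k\big],\qquad\pi_a^k=\sum_l\frac{m^{-l}}{v_a^k+\gamma_{al}^k}.$$

Here $\pi_a^k\ge0$ and $v_a^k\pi_a^k=O(1/m)$.

Put $V(v)=\sum_a(v_a-\bar v_a\log v_a)$ and $E_k=F(x^k,v^k)-G(x^k)\ge0$. On the range in question, $F$ and $G$ are Lipschitz in $x$. Proposition 6 therefore gives

$$V(v^k)-V(v^{k+1})\ge E_k-O(\sqrt\epsilon).$$

By Proposition 5(a,c), $V(v^k)=O(L\log m)$. So the $E_k$ sum to $O(\log^4m)$ over each block, and

$$\epsilon\sum_{k<K}E_k=O(\sqrt\epsilon\,\log^4m)=o(1). \tag{22}$$

The function $\mathcal D(\nu,\cdot)$ is strongly convex on bounded subsets of the positive orthant. Its minimum over the convex set $\{Ax^k+Cv:v\ge0\}$ is $G(x^k)$. Since the forms $Q_d$ are bounded away from 0, it follows that $\|r(x^k,v^k)-\bar r(x^k)\|^2=O(E_k)$. By (22) and the Cauchy–Schwarz inequality,

$$\epsilon\sum_{k<K}\|r(x^k,v^k)-\bar r(x^k)\|=o(1). \tag{23}$$

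*The main profile follows the flow.* Divide (21) by $r_0^k$, take logarithms, and use (17) and (23). This shows that $x^k$ is the normalization of $u\exp(\psi^k)$, where

$$\psi^0=0,\qquad\psi^{k+1}=\psi^k+\epsilon\Psi(x^k)+\omega^k,\qquad\sum_{k<K}\|\omega^k\|=o(1).$$

The flow (13) is the equation $\dot\psi=\Psi(x)$ with $\psi=\alpha f+\beta h$. Its right side is a bounded Lipschitz function of $\psi\in\mathbb R^B$. The discrete Gronwall inequality gives

$$\max_{k\le K}\|x^k-x(k\epsilon)\|=o(1). \tag{24}$$

*The residual sum.* Evaluate the residual tube by tube, using (2). The penalty tubes contribute $\epsilon F(x^k,v^k)+O(\epsilon^2)$. Floor tube $(a,l)$ contributes $O(\epsilon m^{-l}\,l\log m)$, by (19) and Proposition 5. The drain tubes contribute $O(L/m)$ in all. The holding tube, the weak tubes, and tube 0 contribute $O(\epsilon^2)$. Thus

$$\mathcal D(n^*,\lambda^{*k})=\epsilon G(x^k)+\epsilon E_k+O(\epsilon^2).$$

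The second assertion follows from (22) and (24).

*The distance from $z^{[m]}$.* The quantity $\mathcal D(z^{[m]},\lambda^K)$ is the average, over the $m$ layers, of the discrimination between $z$ and the profile of the layer. The entries of $x(T)$ are bounded below on $U$, so by (24) the main group contributes $\mathcal D(z,x(T))+o(1)$.

By Proposition 5, the slack groups contribute $O(\epsilon L\log m)$ and the reference group contributes $O(\epsilon)$. Each guard entry lies between $3^{-K}\min_bu_b$ and 1, so the guards contribute $O(LK/m)$. These three bounds tend to 0. □

## V. Attainable Outcomes

**Proposition 8** *Let $u\in\mathcal P_B$ be positive. Let $X$ be the intersection of $\mathcal P_B$ with an affine subspace, and suppose that $X$ contains a positive image but not $u$. For $z_0\in X$ and $s_0\in\mathbb R$, the following are equivalent.*

*(i) $0<s_0<\Gamma(z_0)$.*

*(ii) For some $m$, a positive $(X,m)$-system has outcome $(z_0,s_0)$.*

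*(iii) For every sufficiently large $m$, a positive $(X,m)$-system has outcome $(z_0,s_0)$.*

*Proof:* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 1. Assume (i). Let $U$ be the ball of Section III, with center $q_0=(z_0,s_0)$ and radius $\varrho$.

For $q=(z,s)\in U$, let $(\hat z,S)$ be the outcome of the system built in Section IV. Apply (6) with $y=z$ and limit $\hat z$. With Propositions 4 and 7, this gives

$$\mathcal D(z,\hat z)=O(\delta)+o(1),\qquad S=s+O(\delta)+o(1),$$

uniformly on $U$, where $o(1)$ refers to $m\to\infty$ with $\delta$ fixed. Choose $\delta$ small. Then, for every sufficiently large $m$, the outcome is within $\varrho/2$ of $q$ for all $q\in U$.

Fix such an $m$, and let $D$ be the number of tubes. Replace $p_{bd}$ by $(1-\eta)p_{bd}+\eta/D$, and replace $n_d^*$ by $(1-\eta)n_d^*+\eta/D$. For $0<\eta<1$, this makes the system positive and preserves its solution set.

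By Corollary 1, the outcome is uniformly continuous in $(q,\eta)\in U\times[0,\frac12]$. Hence, for a small fixed $\eta>0$, the outcome $\Omega(q)$ is continuous in $q$ and within $\varrho$ of $q$. The map

$$q\mapsto q_0+q-\Omega(q)$$

then sends $U$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Omega(q)=q_0$. □

Put $\Delta=\mathcal D(z^\circ,u)$. The Pythagorean identity for linear families [12] states that

$$\mathcal D(y,u)=\mathcal D(y,z^\circ)+\Delta\qquad(y\in X). \tag{25}$$

The next two corollaries keep the assumptions of Proposition 8 and let $m$ range over all positive integers.

**Corollary 2** *Among the $(X,m)$-systems with a given attainable limit $z$, the infimum of $S$ is 0 and the supremum is $\Gamma(z)$. The bound (3) exceeds this supremum by at least $\mathcal D(z,z^\circ)+\mathcal D(z^\circ,z)$, and it equals the supremum if and only if $z=z^\circ$.*

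*Proof:* The first statement follows from Propositions 1 and 8. Taking $y=z^\circ$ in (4) gives $\Gamma(z)\le\Delta-\mathcal D(z^\circ,z)$. By (25), $\mathcal D(z,u)=\Delta+\mathcal D(z,z^\circ)$ and $\Gamma(z^\circ)=\Delta$. □

Even when the solution $z$ is unique, therefore, $S$ can be any number strictly between 0 and $\mathcal D(z,u)$. The algorithm can carry $u$ to a prescribed positive image while the residuals of all its iterations add up to as little as we please.

**Corollary 3** *The limits of $(X,m)$-systems form the convex set*

$$\{z\in X:\ \mathcal D(y,z)<\mathcal D(y,u)\ \text{ for all }y\in X\}.$$

*This set contains $(1-t)z^\circ+ty$ for every $y\in X$ and $0\le t<1-e^{-\Delta}$.*

*Proof:* By Propositions 1 and 8, the set of limits is $\{z\in X:\Gamma(z)>0\}$. It is convex because $\Gamma$ is concave. If $z\ge(1-t)z^\circ$ componentwise, then (4) and (25) give $\Gamma(z)\ge\Delta+\log(1-t)$. □

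For example, let $B$ be even, let $u$ be uniform, and let $X$ consist of the images with activity $0.9$ in the left half. Then $z^\circ$ is flat on each half. Let $z$ equal $1.2/B$ on the left and $0.2/B$ on the right, with an additional $0.3$ in one left cell. Since

$$\Gamma(z)\ge0.1\log(1.2^9/5)>0,$$

some system makes EM-ML produce this hot spot from the exact data of $z^\circ$, however large $B$ is.

Finally, suppose that only the true image $x$ is prescribed. Inequality (6) places the limit in a Kullback ball about $x$. Every point strictly inside that ball can be approached.

**Corollary 4** *Let $u,x,z\in\mathcal P_B$ be positive with $\mathcal D(x,z)<\mathcal D(x,u)$, and let $\eta>0$. For some $m$, there is a positive system with data generated exactly by $x^{[m]}$ whose EM-ML limit from $u^{[m]}$ satisfies $\|\widehat\lambda-z^{[m]}\|_1<\eta$.*

*Proof:* In $z^{[n]}$, replace the values of two pixels by $n^{-2}$ and $n^{-1/2}$, and renormalize to obtain $\tilde z$. Then $\|\tilde z-z^{[n]}\|_1\to0$ as $n\to\infty$.

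Let $\tilde X$ be the set of nonnegative images of the form $y=(1-t)x^{[n]}+t\tilde z$ with $t\in\mathbb R$. Nonnegativity at the two altered pixels forces $-O(n^{-1/2})\le t\le1+O(n^{-1})$. Uniformly on $\tilde X$,

$$\sum_by_b\log\frac{\tilde z_b}{u_b^{[n]}}=(1-t)\,[\mathcal D(x,u)-\mathcal D(x,z)]+t\,\mathcal D(z,u)+o(1).$$

The right side is positive for large $n$. The left side is nonpositive at $y=u^{[n]}$, so $u^{[n]}\notin\tilde X$. Now apply Corollary 3 on the grid of $nB$ cells, with starting image $u^{[n]}$, solution set $\tilde X$, and limit $\tilde z$. □

These results concern consistent data and unrestricted matrices, and the proof gives no practical bound on $m$. They leave open what holds on a fixed grid or for a particular scanner. They do show that any bound on $S$ or restriction on the limit that goes beyond (5) must use more about the system than its solution set and starting image.
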